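# Quantum speedup and the readout barrier for guided diffusion maps

Claude

*Autonomous unpublished manuscript*

**Abstract.** A diffusion map embeds $N$ data points using the leading eigenvectors of the random walk defined by a Gaussian kernel. A quantum computer can hold these eigenvectors on $\log N$ qubits, and it has been open whether such states give an exponential speedup for dimensionality reduction. We answer this question in the guided setting, where an algorithm can take steps of the walk and is given features that overlap the leading eigenvectors. The answer depends on the inverse relative spectral gap $\kappa$. Consider the leading coordinate at suitable constant overlap and accuracy, and ignore factors polynomial in $\log N$, the inverse absolute gap and the range of the features. Its correlation with a given feature can be estimated in quantum polynomial time. This problem is BQP-complete for datasets specified by circuits, and its worst-case classical query complexity is $2^{\Theta(\sqrt\kappa)}$. In contrast, computing the coordinate of one given random point takes $2^{\Theta(\sqrt\kappa)}$ queries in the worst case for classical and quantum algorithms alike, although the eigenvector state is easy to prepare. The lower bounds hold for the exact Gaussian kernel on specially constructed binary data of dimension $\Theta(\log N)$.

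## I. INTRODUCTION

Spectral methods find low-dimensional structure in data by diagonalizing a matrix of similarities. In the diffusion map [1], this matrix is the transition matrix of a random walk on the data, and its slowest nonconstant modes become the new coordinates.

Sornsaeng, Dangniam, Palittapongarnpim and Chotibut [2] proposed a quantum diffusion map. Treating error parameters and the ratio of degrees as constants, they report a polylogarithmic cost for the eigen-decomposition and a cost $N^2\operatorname{polylog}N$ for reading it out. They suggest keeping the eigenvectors as quantum states to retain an exponential speedup, and ask how such states could be used for dimensionality reduction. Later algorithms estimate the coordinates of individual points, given all pairwise distances classically [3], or matrix elements of the heat semigroup, given a block-encoding [4]. Quantum spectral clustering [5] is closely related. These works give upper bounds. As Qian and Li note [4], classical random walks can also answer some queries without traversing the graph.

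Quantum hardness is known for guided eigenvalue problems of general Hamiltonians [6,7], and exponential query separations are known for functions of general sparse matrices [8]. These constructions use entries of both signs. Doubling each vertex turns a signed matrix into a random walk [9,10], but does not place the signed spectrum directly below the stationary eigenvalue, which is where a diffusion map looks. The oracle separation for sign-free adiabatic computation [11] uses ground states, and the corresponding eigenvector of a transition matrix is constant.

Here we determine what the eigenvector states can do. We assume access to the walk, a gap after the retained eigenvalues, and guiding features that overlap the retained eigenvectors. Let $\kappa$ be the ratio of the spectral cutoff to this gap. For one coordinate, overlap $1/2$ and accuracy $1/10$, the worst-case query costs are as follows, up to factors polynomial in the other parameters (Theorems 1–4).

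| Task | Classical | Quantum |
|---|---|---|
| Correlate the embedding with a feature | $2^{\Theta(\sqrt\kappa)}$ | polynomial (BQP-complete for circuit inputs) |
| Embed a given random point | $2^{\Theta(\sqrt\kappa)}$ | $2^{\Theta(\sqrt\kappa)}$ |

Thus the states allow regression of the embedding on known features, with a speedup exponential in $\sqrt\kappa$. When those features describe the embedding well, regression embeds the whole dataset without tomography. In general, however, no quantum algorithm removes the readout barrier, even for one point.

Section II defines the tasks and gives the classical algorithm. Section III gives the quantum algorithm and outlines the hard datasets, which are constructed in Sec. IV and diagonalized in Sec. V. The theorems appear in Sec. VI and are discussed in Sec. VII. Appendices A and B contain the remaining proofs.

## II. CLASSICAL DIFFUSION MAP BY RANDOM WALKS

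### A. The guided diffusion map

For data $\boldsymbol x^{(0)},\dots,\boldsymbol x^{(N-1)}\in\mathbb R^d$, define
$$K_{ij}=e^{-\|\boldsymbol x^{(i)}-\boldsymbol x^{(j)}\|^2/2\sigma},\qquad D=\operatorname{diag}\Big(\sum_jK_{ij}\Big),\qquad P=D^{-1}K .$$
The stationary distribution is $\pi_i\propto D_{ii}$. Inner products and norms of functions on the data refer to $L^2(\pi)$. The eigenvalues of $P$ are $1=\lambda_0>\lambda_1\ge\dots\ge0$, with orthonormal right eigenvectors $v_j$. Write $\mu_j=1-\lambda_j$ and $v=(v_1,\dots,v_m)^\top$.

A *feature* is a function $f$ on the data with $\|f\|\le2$ and $\max|f|\le B$, where $B\ge1$. It need not enter the kernel. We make two promises, with known parameters.

* **Gap.** $\mu_m\le\mu$ and $\mu_{m+1}\ge\mu+\Delta$, where $0<\Delta\le\mu\le1/4$. We put $\kappa=\mu/\Delta$.
* **Guides.** Features $g=(g_1,\dots,g_m)^\top$ are given, and all singular values of $\Gamma_{aj}=\langle g_a,v_j\rangle$ are at least $\gamma\in(0,1]$.

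The guides fix an orientation of the embedding,
$$\Phi=\operatorname{pol}(\Gamma)\,v,\qquad \operatorname{pol}(\Gamma)=(\Gamma\Gamma^\top)^{-1/2}\Gamma .$$
For $m=1$, this is $v_1$ with the sign that makes $\langle g_1,v_1\rangle>0$. Up to this rotation, the diffusion map at time $t$ is $P^t\Phi$.

We study two tasks, each with Euclidean error $\epsilon\in(0,1)$ and success probability $2/3$.

* **Correlation.** Given another feature $h$, estimate $\langle h,\Phi\rangle\in\mathbb R^m$.
* **Embedding.** Given an index $i$ drawn from $\pi$, estimate $\Phi(i)$. The success probability includes the choice of $i$.

### B. Access to the data

With *walk access*, one query samples from $\pi$, samples from a row of $P$, or evaluates a feature. Its quantum version supplies feature values in superposition, and unitaries preparing $|\sqrt\pi\rangle=\sum_i\sqrt{\pi_i}|i\rangle$ and $|i\rangle\sum_j\sqrt{P_{ij}}|j\rangle$, with inverses and controls.

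Call a dataset *binary* if it is a subset of $\{0,1\}^d$ and $w=e^{-1/2\sigma}\le1/d$. With *table access* to such a dataset, one query returns the point with a given index, the index of a given string (or its absence), or a feature value. Quantum queries are made in superposition. This is a quantum RAM together with reverse lookup.

Table access implements walk access efficiently (Appendix B 1). Our algorithms need only walk access, and our lower bounds allow table access.

### C. Classical algorithm

Let $\mathcal T_J$ be the Chebyshev polynomial of degree $J$, and set
$$t_0=\Big\lfloor\frac1{2(\mu+\Delta)}\Big\rfloor,\qquad 
\mathcal P(\lambda)=\mathcal T_J\Big(\frac{2\lambda^{t_0}}{(1-\mu-\Delta)^{t_0}}-1\Big)=\sum_{j=0}^Jc_j\lambda^{jt_0}. \tag{1}$$
The filtered guides $u=\mathcal P(P)(g-\mathbb E_\pi g)$ nearly span the desired eigenspace. The algorithm has three steps.

1. To estimate $u(i)$, run a walk $i=i_0,i_1,\dots$, draw $i'\sim\pi$, and form $\sum_jc_j[g(i_{jt_0})-g(i')]$. Average over repetitions.
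2. In the same way, estimate $G=\mathbb E_\pi[uu^\top]$ and $\Gamma'=\mathbb E_\pi[gu^\top]G^{-1/2}$.
3. Use $\operatorname{pol}(\Gamma')G^{-1/2}u$ in place of $\Phi$.

Estimating polynomials of $P$ by walks is standard; see, for example, Ref. [12]. Filtering in $P^{t_0}$ makes the exponent depend only on the relative gap, however small the absolute gap is.

## III. QUANTUM ALGORITHM AND ROADMAP

### A. Using the eigenvector states

Let $\Pi$ project onto the span of $v_1,\dots,v_m$. Then
$$\Phi=(\Gamma\Gamma^\top)^{-1/2}\,\Pi g,\qquad(\Gamma\Gamma^\top)_{ab}=\langle g_a,\Pi g_b\rangle. \tag{2}$$
Standard quantum walk and singular value transformation methods [13,14] apply $\Pi$ to a state encoding a feature. Hadamard tests then estimate the inner products needed for Correlation.

The main work is to show that this procedure has no efficient classical replacement, and that it cannot be extended to Embedding. We encode quantum states as the slowest modes of a random walk, couple copies of that walk along a quantum circuit, and realize the result with a Gaussian kernel.

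### B. Encoding states in quadratic polynomials

Let $\mathcal Q$ be the space of Boolean polynomials of degree at most two on $\mathbb F_2^n$, $n\ge3$, with the uniform measure. For $q\in\mathcal Q$ and $\psi\in\mathbb R^{2^n}$, put
$$\varphi_q=\big((-1)^{q(x)}\big)_x,\qquad f_\psi(q)=\psi^\top\varphi_q .$$
This Reed–Muller code has dual distance eight, so any four entries of $\varphi_q$ are independent uniform signs. Hence $\|f_\psi\|_2=\|\psi\|$, $\|f_\psi\|_4^4\le3\|\psi\|^4$, and
$$\mathbb E_q\big[f_\psi(q)^2\varphi_q\varphi_q^\top\big]=\|\psi\|^2I+2\psi\psi^\top-2\operatorname{diag}(\psi_x^2). \tag{3}$$

A *noise move* adds to $q$ the product of two independent uniform affine functions $l,l'$. This is a degree-two version of the short-code walk of Barak et al. [15].

**Lemma 1.** *The generator $f\mapsto f-\mathbb E_{l,l'}f(\,\cdot+ll')$ is $0$ on constants, $1/2$ on the functions $f_\psi$, and at least $3/4$ on the orthogonal complement of both.*

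*Proof.* The characters $(-1)^{\Lambda(q)}$, with $\Lambda$ linear, are eigenfunctions. The eigenvalue is $1-2^{-\mathrm{rank}}$, where the rank is that of the symmetric form $(l,l')\mapsto\Lambda(ll')$. Products span $\mathcal Q$, so rank zero means $\Lambda=0$. Rank one means $\Lambda(ll')=e(l)e(l')$ for a nonzero linear functional $e$. Since $l\cdot l=l\cdot1$, we get $e(1)=1$. Thus $e$, and hence $\Lambda$, is evaluation at a point. Conversely, evaluations have rank one. ∎

A signed real Pauli matrix $W=\pm Z^{y}X^{y'}$ permutes $\mathcal Q$ through $\varphi_{Wq}=W\varphi_q$, and $f_\psi(Wq)=f_{W^\top\psi}(q)$.

We use the gates $I,X,Z,H\otimes H$, CCZ and Toffoli. For each such gate $U$, the matrix $U/4$ is an average of sixteen signed real Pauli matrices. Indeed,
$$4H\otimes H=2(X+Z)^{\otimes2},\qquad4\,\mathrm{CCZ}=4I-(I-Z)^{\otimes3}$$
are sums of eight and twelve such matrices. For Toffoli, replace the last $Z$ by $X$. For a Pauli gate, take four copies. In each case, pad the sum with pairs $I,-I$.

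## IV. CONSTRUCTING THE TRANSITION MATRIX

Throughout, $\delta>0$ is a sufficiently small absolute constant. The constants in $O(\delta)$ do not depend on $\delta$; other implied constants may.

### A. A random walk that carries a circuit

Let $U=U_T\cdots U_1$ be a circuit of the above gates. Set $k=\lceil T/\delta^2\rceil$ and $R=2k+T$. Define $V_t=I$ for $t\le k$, $V_{k+j}=U_j\cdots U_1$ for $1\le j\le T$, and $V_t=U$ for $t>k+T$.

Also fix a function $a:\mathcal Q\to[0,1]$ with $a(q+1)=a(q)$, whose values have a constant number of binary digits. It selects the input state of the circuit through the matrix
$$M_a=\mathbb E_q[a(q)\varphi_q\varphi_q^\top].$$

Consider the continuous-time walk on $(q_1,\dots,q_R)\in\mathcal Q^R$ with four kinds of moves.

1. Each register makes noise moves at rate $1$.
2. For each $t<R$, at rate $1/8$, replace $(q_t,q_{t+1})$ by $(W^{-1}q_{t+1},Wq_t)$. Here $W$ is uniform among the sixteen matrices for the gate $V_{t+1}V_t^\top$.
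3. Each of $q_1$ and $q_R$ is flipped, $q\mapsto q+1$, at rate $3/64$.
4. Each $q_t$ with $t\le k$ is flipped at rate $\zeta a(q_t)$. Here $\zeta=\Theta(R^{-2})$ is a power of two chosen in Appendix A.

Every move is an involution, and all rates are dyadic. Identify $\mathcal Q^R$ with $\{0,1\}^p$, where $p=O(Rn^2)$. After padding with identity moves, the generator is
$$\mathcal L=\varrho\,\mathcal A,\qquad\mathcal A=\mathbb E_{\omega\in\{0,1\}^r}(I-\tau_\omega), \tag{4}$$
where $\varrho=\Theta(R)$ and $r=O(n+\log R)$. Each $\tau_\omega$ is an involution computable in polynomial time with at most one evaluation of $a$. Unused bits may be appended to the seed $\omega$.

### B. Kernel matrix

We replace each state $z\in\{0,1\}^p$ by a *cell* of data points. The cell has one *arm* for each seed $\omega$, which reaches toward the cell of $\tau_\omega z$.

Encode a bit string $y$ by the set $E(y)=\{(j,y_j,e):1\le j\le |y|,\ e\in\{1,2\}\}$, viewed as a binary vector of four times its length. For distinct strings of equal length, $|E(y)\setminus E(y')|\ge2$.

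Given $(z,\omega)$, let $y$ consist of $\min(z,\tau_\omega z)$, the seed $\omega$, and a *side bit* recording whether $z>\tau_\omega z$. The order is lexicographic. The string $y$ determines $(z,\omega)$. The arm starts at the three-block vector $(E(z),\omega,\varnothing)$ and changes one coordinate at a time:

1. It inserts the elements of $E(y)$ into the third block, in a fixed order.
2. It deletes the elements of $E(z)$ from the first block.
3. It deletes the element with $e=2$ that records the side bit.

Each arm has $\ell=4p+2r+3$ steps. The dataset is the union of all arms, so
$$d=8p+5r+4,\qquad N=2^{p+r}(\ell+1).$$
Its index set consists of the triples $(z,\omega,j)$ with $0\le j\le\ell$, and does not depend on $a$.

Table access takes polynomial time and $O(1)$ evaluations of $\tau$. For reverse lookup, read $z$ from the first block if that block is complete, and otherwise read $y$ from the third block. Then recompute the arm and compare.

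We regard a function of $z$ as a function on the data that is constant on cells.

**Lemma 2.** *Let $0=\nu_0\le\nu_1\le\cdots$ be the eigenvalues of $\mathcal A$. Suppose $w\le d^{-3}$, and put $\alpha=w^2/(\ell+1)$. Then $1\le D_{ii}\le e^{dw}$ and*
$$\mu_j=\alpha\,[\nu_j+O(d^4w)]\qquad(j<2^p).$$
*If $f(z)$ has mean zero and mean square one under the uniform measure, then*
$$\frac{\langle f,(I-P)f\rangle}{\operatorname{Var}_\pi f}=\alpha\,\big[\mathbb E_z(f\mathcal Af)+O(d^4w)\big].$$

The proof is in Appendix A.

## V. EIGEN-DECOMPOSITION

Let $\mathcal L_0$ be the generator of the first three kinds of moves. It preserves the space of functions $f=\sum_tf_{\psi_t}(q_t)$.

An exchange move maps $(\psi_t,\psi_{t+1})$ to $(W^\top\psi_{t+1},W\psi_t)$. Since $\mathbb EW=V_{t+1}V_t^\top/4$, it contributes
$$\tfrac3{32}\big(\|\psi_t\|^2+\|\psi_{t+1}\|^2\big)+\tfrac1{32}\|V_{t+1}^\top\psi_{t+1}-V_t^\top\psi_t\|^2$$
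to the quadratic form. A flip negates $f_\psi$, so the third kind of move supplies the missing $3/32$ at each end. Adding the noise term gives
$$\mathbb E(f\mathcal L_0f)=\frac{11}{16}\sum_t\|\psi_t\|^2+\frac1{32}\sum_{t<R}\|V_{t+1}^\top\psi_{t+1}-V_t^\top\psi_t\|^2. \tag{5}$$
The second sum is the Feynman–Kitaev propagation energy [16]. It vanishes exactly on the *history functions*
$$\Psi_\psi=R^{-1/2}\sum_tf_{V_t\psi}(q_t).$$
Because $11/16<3/4$, Lemma 1 makes these the slowest nonconstant modes of $\mathcal L_0$. The fourth kind of move selects one of them.

For a function $F$ on $\mathcal Q$, write
$$F^{\rm in}=k^{-1/2}\sum_{t\le k}F(q_t),\qquad F^{\rm out}=k^{-1/2}\sum_{t>k+T}F(q_t).$$
On mean-zero functions, these maps are isometries with orthogonal ranges under the uniform measure.

**Lemma 3.** *Fix a constant $c>0$. Suppose the two smallest eigenvalues of $M_a$ satisfy $\theta_1\le\theta-c$ and $\theta_2\ge\theta+c$ for a given $\theta$. Let $\psi$ be a unit eigenvector for $\theta_1$. One can compute $\zeta,w,\mu,\Delta$ without evaluating $a$, so that:*

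1. *The gap promise holds with $m=1$ and $\kappa=\Theta(T^2)$, and $1/w,1/\Delta\le\operatorname{poly}(d)$.*
2. *All degrees lie in $[1,1+\delta]$.*
3. *For a suitable sign of $v_1$,*
$$\Big\|v_1-\frac{f_\psi^{\rm in}+f_{U\psi}^{\rm out}}{\sqrt2}\Big\|=O(\delta). \tag{6}$$

The proof is in Appendix A.

## VI. COMPLEXITY OF THE GUIDED DIFFUSION MAP

All statements assume the gap and guide promises of Sec. II A. They are proved in Appendix B.

**Theorem 1** (Classical algorithm). *With walk access, Correlation and Embedding can be solved classically with*
$$\mu^{-1}B^{O(1)}\Big(\frac{2m}{\gamma\epsilon}\Big)^{O(\sqrt\kappa)}$$
*queries and arithmetic operations.*

**Theorem 2** (Quantum algorithm). *With quantum walk access, Correlation can be solved with $\Delta^{-1}\operatorname{poly}(m,B,1/\gamma,1/\epsilon)$ queries, and a number of gates polynomial in this quantity and $\log N$. For $m=1$, the state $\sum_i\sqrt{\pi_i}\,\Phi(i)|i\rangle$ can be prepared to error $\epsilon$ within the same bounds.*

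Call an instance with $m=1$ *simple* if $\|\Phi-(g+sh)/\sqrt2\|\le1/100$ and $s\langle h,\Phi\rangle\ge1/2$ for some $s\in\{\pm1\}$.

**Theorem 3** (BQP-completeness). *Consider binary datasets whose table access is given by Boolean circuits, with $m=1$, $\gamma=1/2$, and bounds on $B$ and $1/\Delta$ given in unary. The promise problem of deciding whether $\langle h,\Phi\rangle\ge1/2$ or $\langle h,\Phi\rangle\le-1/2$ is BQP-complete. It remains so on simple instances.*

**Theorem 4** (Query lower bounds). *For every sufficiently large $T$ and every $L\ge T^3$, there is a family of binary instances with $m=1$, $\gamma=1/2$, all degrees in $[1,2]$, and*
$$\kappa=\Theta(T^2),\qquad d=\Theta(\log N)=\Theta(L),\qquad B,\,1/\Delta\le\operatorname{poly}(L),$$
*on which the following hold for table access and $\epsilon=1/10$.*

*(a) Every classical algorithm for Correlation needs $2^{\Omega(\sqrt\kappa)}$ queries, even when $h$ is such that the instance is simple.*

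*(b) When $g$ is the only feature supplied, every quantum algorithm for Embedding needs $2^{\Omega(\sqrt\kappa)}$ queries.*

Theorems 1 and 4 locate a threshold. Suppose $m,\gamma,\epsilon$ are constant and $B,1/\Delta$ are polylogarithmic in $N$. If $\kappa=O((\log\log N)^2)$, both tasks have polylogarithmic classical cost. If $\kappa/(\log\log N)^2\to\infty$, the lower bounds exceed every power of $\log N$. For $L=T^3$ they are $\exp\Omega(\log^{1/3}N)$.

On simple instances, the speedup extends to the embedding itself.

**Corollary 1.** *On the simple instances constructed for Theorems 3 and 4(a), with both $g$ and $h$ supplied, a quantum computer solves Embedding with $\epsilon=1/10$ in time $\operatorname{polylog}N$ plus $\operatorname{polylog}N$ table queries. This task is BQP-hard under randomized reductions on the first family. It needs $2^{\Omega(\sqrt\kappa)}$ classical queries on the second.*

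## VII. DISCUSSION AND CONCLUSION

In the guided setting, the question of Ref. [2] has a two-part answer. Eigenvector states give correlations that are BQP-hard to compute and that need exponentially many classical queries in $\sqrt\kappa$. They do not give the coordinates of specified points: in the worst case, that task has the same exponential dependence on $\sqrt\kappa$ for quantum algorithms as for classical random walks. With a constant relative gap, both tasks have classical algorithms polynomial in all the parameters above.

The results have three limitations. The algorithms assume walk access, which may take time polynomial in $N$ to set up for unstructured data. The query bounds count every access, so they do not apply when all pairwise distances may be processed in advance. Finally, the bounds match only up to a constant in the exponent, and only for constant $m,\gamma,\epsilon$.

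The hard datasets are artificial. It remains open whether naturally occurring data with small relative gaps show a similar advantage.

## REFERENCES

[1] R. R. Coifman and S. Lafon, Diffusion maps, Appl. Comput. Harmon. Anal. **21**, 5 (2006).

[2] A. Sornsaeng, N. Dangniam, P. Palittapongarnpim, and T. Chotibut, Quantum diffusion map for nonlinear dimensionality reduction, arXiv:2106.07302.

[3] N. A. Nghiem, T. K. Do, T.-C. Wei, and T. V. Phan, Quantum algorithm for estimating intrinsic geometry, arXiv:2508.06355.

[4] R. Qian and X. Li, Accelerating diffusion maps on a quantum computer: Spectral filtering and Galerkin PDE solvers, arXiv:2611.25147.

[5] I. Kerenidis and J. Landman, Quantum spectral clustering, Phys. Rev. A **103**, 042415 (2021).

[6] S. Gharibian and F. Le Gall, Dequantizing the quantum singular value transformation, STOC (2022).

[7] C. Cade et al., Improved hardness results for the guided local Hamiltonian problem, arXiv:2207.10250.

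[8] A. Montanaro and C. Shao, Quantum and classical query complexities of functions of matrices, STOC (2024).

[9] D. Janzing and P. Wocjan, BQP-complete problems concerning mixing properties of classical random walks on sparse graphs, arXiv:quant-ph/0610235.

[10] S. P. Jordan, D. Gosset, and P. J. Love, QMA-complete problems for stoquastic Hamiltonians and Markov matrices, arXiv:0905.4755.

[11] A. Gilyén, M. B. Hastings, and U. Vazirani, (Sub)exponential advantage of adiabatic quantum computation with no sign problem, STOC (2021).

[12] D. Cohen-Steiner, W. Kong, C. Sohler, and G. Valiant, Approximating the spectrum of a graph, KDD (2018).

[13] M. Szegedy, Quantum speed-up of Markov chain based algorithms, FOCS (2004).

[14] A. Gilyén, Y. Su, G. H. Low, and N. Wiebe, Quantum singular value transformation and beyond, STOC (2019).

[15] B. Barak, P. Gopalan, J. Håstad, R. Meka, P. Raghavendra, and D. Steurer, Making the long code shorter, FOCS (2012).

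[16] A. Kitaev, A. Shen, and M. Vyalyi, *Classical and Quantum Computation* (AMS, 2002).

[17] D. Aharonov, A simple proof that Toffoli and Hadamard are quantum universal, arXiv:quant-ph/0301040.

[18] E. Viola and A. Wigderson, Norms, XOR lemmas, and lower bounds for polynomials and protocols, Theory Comput. **4**, 137 (2008).

[19] C. H. Bennett, E. Bernstein, G. Brassard, and U. Vazirani, Strengths and weaknesses of quantum computing, SIAM J. Comput. **26**, 1510 (1997).

## Appendix A: Spectral estimates

We use the following standard estimate twice.

**Lemma 4.** *Let $A_0,A_1$ be positive semidefinite. Suppose the nonzero eigenvalues of $A_0$ are at least $b\ge2\|A_1\|$. Let $e_j$ be the $j$th smallest eigenvalue of the compression of $A_1$ to $\ker A_0$. Then the $j$th smallest eigenvalue of $A_0+A_1$ lies in $[e_j-2\|A_1\|^2/b,\ e_j]$.*

*Proof.* The upper bound is the min-max principle. For the lower bound, write $f=f_0+f_\perp$ with $f_0\in\ker A_0$ and $f_\perp\perp\ker A_0$. Then
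$$\begin{aligned}f^\top(A_0+A_1)f&\ge f_0^\top A_1f_0-2\|A_1\|\|f_0\|\|f_\perp\|+b\|f_\perp\|^2\\&\ge f_0^\top A_1f_0-\frac{2\|A_1\|^2}b\|f_0\|^2+\frac b2\|f_\perp\|^2.\end{aligned}$$
Since $b/2\ge e_j$, min-max applies again. ∎

### 1. Proof of Lemma 2

*Distances between cells.* Call a point *early* if its first block is complete, *late* if its third block is complete, and a *tip* if it ends an arm. Every point has at least one of these types. Compare points on arms $(z,\omega)$ and $(z',\omega')$ with $z\ne z'$, so that $y\ne y'$.

* Two early points, or two late points, are at Hamming distance at least four.
* An early point and a late point differ on $E(z)\setminus E(z')$ and on $E(y')\setminus E(y)$, so their distance is at least four.
* A tip is at distance at least $2p\ge4$ from an early point, and at least three from a late point.
* Two tips are at distance at least four unless $y,y'$ differ only in the side bit. In that case $\omega'=\omega$, $z'=\tau_\omega z$, and the distance is two.

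Call the pairs at distance two *links*. They form a matching.

*The Laplacian.* Points at Hamming distance $j$ have kernel weight $w^j$. Thus $1\le D_{ii}\le(1+w)^d\le e^{dw}$. Write $D-K=A_0+A_1$, where $A_0$ is the weighted Laplacian of pairs in the same cell. Then
$$A_1=w^2L_{\rm link}+L_{\rm rest},\qquad\|L_{\rm link}\|\le2,\qquad\|L_{\rm rest}\|\le2\sum_{j\ge3}\binom djw^j\le(dw)^3.$$
In particular, $\|A_1\|\le3w^2$.

*The gap within a cell.* The starting points of the arms form a cube, whose Laplacian has gap two. Let $\bar f$ be the mean of $f$ on that cube. Let $\mathcal E_{\rm arm}$ and $\mathcal E_{\rm cube}$ be the sums of squared differences along arm edges and cube edges. By Cauchy–Schwarz,
$$\begin{aligned}\sum_{\omega,j}(f(\omega,j)-\bar f)^2&\le2\sum_{\omega,j}(f(\omega,j)-f(\omega,0))^2+2(\ell+1)\sum_\omega(f(\omega,0)-\bar f)^2\\&\le2\ell^2(\mathcal E_{\rm arm}+\mathcal E_{\rm cube}).\end{aligned}$$
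Hence $\ker A_0$ consists of the functions constant on cells, and all other eigenvalues of $A_0$ are at least $w/(2\ell^2)\ge2\|A_1\|$.

*Compression.* For $f$ constant on cells,
$$f^\top L_{\rm link}f=\tfrac12\sum_{z,\omega}(f(z)-f(\tau_\omega z))^2=2^r\sum_zf(z)(\mathcal Af)(z).$$
Each cell has $2^r(\ell+1)$ points. The compression of $A_1$ is therefore $\alpha\mathcal A+O(d^3w^3)$. By Lemma 4, the first $2^p$ eigenvalues of $D-K$ are $\alpha\nu_j+O(d^3w^3)$.

The $\mu_j$ solve $(D-K)f=\mu_jDf$. By min-max, they differ from the eigenvalues of $D-K$ by factors $1+O(dw)$. Since $\nu_j\le2$, the eigenvalue claim follows. The last claim follows from the same compression, because $\pi$ is within a factor $1+O(dw)$ of uniform. ∎

### 2. Proof of Lemma 3

Let $\mathcal H$ be the space of sums of mean-zero functions of single registers. Each involution acts on registers separately, possibly exchanging two. It therefore preserves the constants, $\mathcal H$, and their orthogonal complement. On that complement, Lemma 1 gives $\mathcal L\ge1$.

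On the part of $\mathcal H$ orthogonal to all $\sum_tf_{\psi_t}(q_t)$, Lemma 1 gives $\mathcal L_0\ge3/4$. A path on $R$ vertices has Laplacian gap at least $4/R^2$. By (5), the operator $A_0=\mathcal L_0-11/16$ on $\mathcal H$ thus has the history functions as its kernel, and has gap at least $1/(8R^2)$.

The fourth kind of move contributes a positive semidefinite operator of norm at most $2\zeta$ on $\mathcal H$. Its compression to the history functions is $2\zeta(k/R)M_a$. Let $\zeta$ be the largest power of two not exceeding $\delta^2c/(128R^2)$, and put
$$\eta=\frac{2\zeta ck}R,\qquad e_j=\frac{11}{16}+\frac{2\zeta k}R\theta_j,\qquad e_*=\frac{11}{16}+\frac{2\zeta k}R\theta .$$
By Lemma 4, $|\varrho\nu_j-e_j|\le64\zeta^2R^2\le\delta^2\eta$ for $j=1,2$. Moreover, $\Psi_\psi$ has energy exactly $e_1$ for $\mathcal L$.

Choose $w$ to be a sufficiently small inverse polynomial in $d$, and put $\alpha'=\alpha/\varrho$. Lemma 2 gives the degree bound and
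$$|\mu_j/\alpha'-e_j|\le2\delta^2\eta\qquad(j=1,2).$$
Since $e_1\le e_*-\eta$ and $e_2\ge e_*+\eta$, the gap promise holds with $\mu=\alpha'e_*$ and $\Delta=\alpha'\eta/2$. Thus $\kappa=\Theta(R^2)=\Theta(T^2)$.

Let $f$ be $\Psi_\psi$ centered and normalized under $\pi$. This changes it by $O(\delta)$. By Lemma 2 its energy is at most $\alpha'(e_1+\delta^2\eta)\le\mu_1+6\delta^2\Delta$. Expanding $f$ in eigenvectors gives $\langle f,v_1\rangle^2\ge1-6\delta^2$.

Finally, under the uniform measure, $\Psi_\psi$ has inner product $\sqrt{2k/R}\ge1-\delta^2$ with the unit vector $(f_\psi^{\rm in}+f_{U\psi}^{\rm out})/\sqrt2$. This proves (6). ∎

## Appendix B: Complexity analysis

### 1. From table access to walk access

Flip each bit of $\boldsymbol x^{(i)}$ independently with probability $w/(1+w)$, and accept if the result is in the dataset. The acceptance probability is $p_i=D_{ii}/(1+w)^d\ge1/e$, and an accepted point has distribution $P_{i\cdot}$. If $i$ is uniform, then conditional on acceptance it has distribution $\pi$.

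Run the same procedure coherently, replacing an accepted point by its index with one reverse lookup and one forward query. The accepted branch is
$$|i\rangle\mapsto\sqrt{p_i}\,|i\rangle\sum_j\sqrt{P_{ij}}|j\rangle .$$
Singular value transformation [14] replaces every $\sqrt{p_i}$ by one, at a cost logarithmic in the inverse error. Composing the original branch with the adjoint of the resulting isometry block-encodes $\operatorname{diag}(\sqrt{p_i})$. Applying this to the uniform superposition and amplifying prepares $|\sqrt\pi\rangle$.

### 2. Proof of Theorem 1

In (1), we have $t_0\ge1/(8\mu)$ and $(1-\mu-\Delta)^{t_0}\ge1/2$. The Chebyshev recurrence therefore gives $\sum_j|c_j|\le11^J$.

For $j>m$, we have $|\mathcal P(\lambda_j)|\le1$. For $1\le j\le m$, the ratio $\lambda_j^{t_0}/(1-\mu-\Delta)^{t_0}$ is at least $1+t_0\Delta\ge1+1/(8\kappa)$. Hence
$$\mathcal P(\lambda_j)\ge\mathcal T_J\Big(1+\frac1{4\kappa}\Big)\ge\frac12\Big(1+\frac1{\sqrt{2\kappa}}\Big)^J .$$

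Write $u=Cv+e$, where $C=\Gamma\operatorname{diag}(\mathcal P(\lambda_j))_{j=1}^m$. The components of $e$ are orthogonal to those of $v$ and have norm at most two.

Let $\epsilon'$ be a small constant times $\epsilon\gamma/m^{3/2}$. Some $J=O(\sqrt\kappa\log(2m/\gamma\epsilon))$ makes all singular values of $C$ at least $2\sqrt m/\epsilon'$. Then
$$G=CC^\top+\mathbb E_\pi[ee^\top],\qquad G^{-1/2}\,\mathbb E_\pi[ee^\top]\,G^{-1/2}\preceq\epsilon'^2I .$$
It follows that $G^{-1/2}C$ is within $\epsilon'^2$ of an orthogonal matrix $O_*$. So $G^{-1/2}u$ is within $O(\sqrt m\,\epsilon')$ of $O_*v$ in $L^2(\pi)$, and $\Gamma'$ is within $O(m\epsilon')$ of $\Gamma O_*^\top$ in Frobenius norm.

The polar factor is $O(1/\gamma)$-Lipschitz in that norm on matrices whose singular values are at least $\gamma/2$. Therefore $\operatorname{pol}(\Gamma')G^{-1/2}u$ is within $\epsilon/10$ of $\Phi$ in $L^2(\pi)$. Its correlation with $h$ is correct to $\epsilon/5$. Its value at a random point is correct to $\epsilon/2$ with probability at least $24/25$.

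It remains to count samples. The estimator in Sec. II C is unbiased for $u(i)$, and its entries are bounded by $2B\,11^J$. The product of two independent estimates at the same $i\sim\pi$ is unbiased for $G$. The means $\mathbb E_\pi[gu^\top]$ and $\mathbb E_\pi[hu]$ are estimated similarly.

Since $G\succeq I$ and the singular values of $\Gamma'$ are at least $\gamma/2$, it suffices to estimate all these quantities to accuracy inverse polynomial in $m,B,11^J,1/\gamma,1/\epsilon$. By Hoeffding's inequality, polynomially many walks in these parameters suffice. Each has length $Jt_0\le J/\mu$. ∎

### 3. Proof of Theorem 2

The walk isometry, a swap, and the adjoint isometry block-encode $S_{ij}=\sqrt{P_{ij}P_{ji}}$ [13]. This matrix has eigenvectors $(\sqrt{\pi_i}\,v_j(i))_i$ and eigenvalues $\lambda_j$.

By Ref. [14], for any error $\epsilon'$ there is a real even polynomial of degree $O(\Delta^{-1}\log(1/\epsilon'))$ that is bounded by one on $[-1,1]$, is $\epsilon'$-close to one on $[1-\mu,1]$, and is $\epsilon'$-close to zero on $[0,1-\mu-\Delta]$. It can be applied to $S$ with that order of queries. Composing with $I-|\sqrt\pi\rangle\langle\sqrt\pi|$ block-encodes $\Pi$ to error $\epsilon'$.

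A controlled rotation on $|\sqrt\pi\rangle$ prepares a flagged branch $\sum_i\sqrt{\pi_i}f(i)|i\rangle/B$ for any feature $f$. Hadamard tests thus estimate $\langle f,\Pi f'\rangle$ for any two features. By (2), and since $\Gamma\Gamma^\top\succeq\gamma^2I$, inverse polynomial accuracy in $m,1/\gamma,1/\epsilon$ suffices for Correlation.

For $m=1$, the flagged branch encoding $\Pi g$ is a multiple of the desired state and has norm at least $\gamma/B$. Amplitude amplification prepares it. ∎

### 4. Proof of Theorem 3

Containment in BQP follows from Appendix B 1 and Theorem 2.

For hardness, take a BQP circuit $C$ over $X$, Hadamard and Toffoli [17], with input $|0\cdots0\rangle$ and error at most $\delta^2$. Add a spare qubit, and pair every Hadamard with a Hadamard on that qubit. Let
$$U=C^\top Z_{\rm output}C,\qquad\psi=|+\rangle|0\cdots0\rangle,$$
where the first qubit is the spare one. The extra Hadamards cancel in $U$. Thus $\|U\psi-s\psi\|\le2\delta$, with $s=-1$ for accepted inputs and $s=1$ for rejected inputs.

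Put $a=1-f_\psi^2/2$, which takes values in $\{0,1\}$. By (3),
$$M_a=\tfrac12I-\psi\psi^\top+\operatorname{diag}(\psi_x^2).$$
This matrix has eigenvalue zero on $\psi$, and all its other eigenvalues are at least $1/2$. Lemma 3 applies with $\theta=c=1/4$.

Let $g=f_\psi^{\rm in}$ and $h=f_\psi^{\rm out}$, rounded to accuracy $\delta$. They are orthonormal up to $O(\delta)$, and are bounded by $O(\sqrt k)$. By (6), $\Phi$ is within $O(\delta)$ of $(g+sh)/\sqrt2$. Hence $\langle g,\Phi\rangle\ge1/2$, the instance is simple, and the sign of $\langle h,\Phi\rangle$ is $s$. All circuits and parameters are computable in polynomial time. ∎

### 5. The random instances for Theorem 4

Take $n=3T$, and let $U$ apply CCZ to $T$ disjoint triples of qubits. We claim that for all $q,q'\in\mathcal Q$,
$$2^{-n}|\varphi_q^\top U\varphi_{q'}|\le\beta^T,\qquad\beta=(11/32)^{1/8}<1. \tag{7}$$
This is the Gowers-norm argument of Ref. [18]. The third Gowers norm bounds the absolute mean of a function, is unchanged by quadratic phases, and is multiplicative over disjoint sets of variables. The third derivative of $x_1x_2x_3$ is the determinant of the three directions. The eighth power of the norm of $(-1)^{x_1x_2x_3}$ is therefore $1-2|\mathrm{GL}_3(\mathbb F_2)|/512=11/32$, which proves (7).

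Draw $\psi\sim\mathcal N(0,2^{-n}I)$ and a uniform sign $s$. For each $q$ with $q(0)=0$, draw independent standard normals $\xi_q,\xi'_q$, and set
$$F(q)=f_\psi(q)+\delta\xi_q,\qquad F'(q)=sf_{U\psi}(q)+\delta\xi_q'.$$
Extend both functions by $F(q+1)=-F(q)$ and $F'(q+1)=-F'(q)$. Each value is a centered normal of variance $1+\delta^2$.

Let a hat denote clipping to $[-A,A]$ followed by rounding toward zero on a dyadic grid. Choose the power of two $A$ and the grid, depending only on $\delta$, so that this changes such a normal by $O(\delta)$ in $L^4$. Markov's inequality and Gaussian tail bounds show that, for large $T$, with probability at least $0.99$,
$$\|\hat F-f_\psi\|_4,\quad\|\hat F'-sf_{U\psi}\|_4,\quad\big|\|\psi\|-1\big|,\quad\|\psi\|_\infty\quad\text{are all }O(\delta). \tag{8}$$

Set $a=1-\hat F^2/A^2$. Under (8), Hölder's inequality gives, for every unit vector $\chi$,
$$\big|\mathbb E_q[(\hat F^2-f_\psi^2)f_\chi^2]\big|\le\|\hat F-f_\psi\|_4\,\|\hat F+f_\psi\|_4\,\|f_\chi\|_4^2=O(\delta).$$
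Together with (3), this yields $A^2(I-M_a)=I+2\psi\psi^\top+O(\delta)$ in operator norm. So Lemma 3 applies with $\theta=1-2/A^2$ and $c=1/(2A^2)$, and the selected eigenvector is within $O(\delta)$ of $\psi$. We append $L$ unused seed bits. Since $p=O(T^3)$, this gives $d=\Theta(\log N)=\Theta(L)$.

Take $g=\hat F^{\rm in}$ and $h=(\hat F')^{\rm out}$. Under (8), the instance is simple with sign $s$, satisfies both promises, and obeys
$$\|\Phi-Y\|=O(\delta),\qquad Y=(f_\psi^{\rm in}+f_{U\psi}^{\rm out})/\sqrt2. \tag{9}$$

The family in Theorem 4 consists of the instances satisfying (8). The tables are defined even when (8) fails, and in that case we stop the algorithm at its query bound. Each table query can be simulated with $O(k)$ queries to $\hat F,\hat F'$. As $k=O(T)$, it suffices to prove lower bounds $2^{\Omega(T)}$ for queries to these functions.

There are at most $2^{n^2}$ polynomials. Hence, with probability $1-o(1)$, all values of $F,F',\xi$ have magnitude at most $3n$.

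### 6. Proof of Theorem 4(a)

An algorithm for Correlation recovers $s$ with probability at least $0.99\cdot2/3=0.66$. Fix its random bits, and give it the unrounded values of $F,F'$. We may assume that it queries exactly $Q$ distinct entries, all with $q(0)=0$.

An answer sequence $y\in\mathbb R^Q$ determines which entries were queried. Let $\Sigma_s$ be the covariance matrix of those fixed entries under sign $s$. The density of the adaptive answer sequence at $y$ is the $\mathcal N(0,\Sigma_s)$ density at $y$, since both are the same product of successive conditional densities.

The independent noise gives $\Sigma_\pm\succeq\delta^2I$. The two matrices differ only in the sign of the block between $F$ and $F'$, so their determinants agree. By (7), each entry of that block has magnitude at most $\beta^T$. Thus $\|\Sigma_+-\Sigma_-\|\le2Q\beta^T$.

When $\|y\|_\infty\le3n$, the absolute log-likelihood ratio is at most
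$$\tfrac12\|y\|^2\,\|\Sigma_+^{-1}-\Sigma_-^{-1}\|\le9n^2Q^2\delta^{-4}\beta^T .$$
The two transcript distributions therefore have total variation distance at most $9n^2Q^2\delta^{-4}\beta^T+o(1)$. Success probability $0.66$ forces $Q=2^{\Omega(T)}$. ∎

### 7. Proof of Theorem 4(b)

The oracle now depends only on $\hat F$. Draw the input index uniformly and independently of the oracle. Under (8), this differs from $\pi$ by $O(\delta)$ in total variation. By (9) and Markov's inequality, a successful algorithm estimates $Y$ within $0.15$ with overall probability at least $0.65$.

Let $(q_1,\dots,q_R)$ be the cell of the input point. Then
$$Y=\frac{\psi^\top(\chi_{\rm in}+\chi_{\rm out})}{\sqrt2},\qquad\chi_{\rm in}=k^{-1/2}\sum_{t\le k}\varphi_{q_t},\qquad\chi_{\rm out}=k^{-1/2}\sum_{t>k+T}U\varphi_{q_t},$$
where we used $U^\top=U$. The quantity $2^{-n}\|\chi_{\rm out}\|^2$ has mean one and variance at most $2^{1-n}$. With probability $1-o(1)$ it is at least $1/2$. Fix an input point with this property.

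*One hidden Gaussian variable.* Put $e=2^{-n/2}\chi_{\rm out}/\|\chi_{\rm out}\|$, and decompose
$$\psi=\psi^\circ+\xi_*e,$$
where $\xi_*$ is standard normal and independent of $\psi^\circ\perp e$. By (7),
$$|f_e(q)|\le\rho:=\sqrt{2k}\,\beta^T\qquad\text{for every }q .$$
We also have $e^\top\chi_{\rm out}\ge1/\sqrt2$ and $|e^\top\chi_{\rm in}|\le\sqrt k\rho=o(1)$. So the coefficient of $\xi_*$ in $Y$ is at least $0.4$ for large $T$.

Consider the table $F^\circ=f_{\psi^\circ}+\delta\xi^\circ$, with fresh standard normal noise $\xi^\circ$. The pair $(\psi^\circ,F^\circ)$ is independent of $\xi_*$. An algorithm run on $\hat F^\circ$ therefore estimates $Y$ within $0.15$ with probability at most
$$\frac{0.3}{0.4\sqrt{2\pi}}<0.3 .$$

*Coupling the tables.* Given $\psi^\circ$ and $\xi_*$, couple each $F(q)$ with $q(0)=0$ maximally to $F^\circ(q)$, independently over $q$. This gives $F$ its correct distribution.

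Put $t_q=\xi_*f_e(q)/\delta$. Conditional also on the whole table $F^\circ$, entry $q$ changes with probability
$$\big(1-e^{t_q\xi_q^\circ-t_q^2/2}\big)_+\le|t_q\xi_q^\circ|+t_q^2/2 .$$
With probability $1-o(1)$, we have $|\xi_*|\le n$ and $\max_q|\xi_q^\circ|\le3n$. On that event, for large $T$, every entry changes with conditional probability at most $\rho'=4n^2\rho/\delta$.

*The hybrid argument.* For a $Q$-query quantum algorithm, the final states under two oracles differ in norm by at most $2\sum_{j=1}^Q\sqrt{\mathsf w_j}$ [19]. Here $\mathsf w_j$ is the weight of the $j$th query, in the run with the first oracle, on entries where the oracles differ.

Take $\hat F^\circ$ as the first oracle. Its run is fixed by the conditioning, so $\mathbb E\,\mathsf w_j\le\rho'$. By Jensen's inequality, the two success probabilities differ by $O(Q\sqrt{\rho'})+o(1)$. Averaging over input points gives
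$$0.65\le0.3+O(Q\sqrt{\rho'})+o(1).$$
Since $\rho'=2^{-\Omega(T)}$, we conclude that $Q=2^{\Omega(T)}=2^{\Omega(\sqrt\kappa)}$. ∎

### 8. Proof of Corollary 1

The quantum algorithm finds $s$ by Theorem 2 and outputs $(g(i)+sh(i))/\sqrt2$. By Markov's inequality, this is within $1/10$ of $\Phi(i)$ with probability at least $0.99$.

Conversely, given an algorithm for Embedding, run it on a random point. Guess the sign $s$ for which $(g(i)+sh(i))/\sqrt2$ is closer to its output.

In both families, $\Phi$ is within $O(\delta)$ of $(g+sh)/\sqrt2$. Up to rounding and an $O(\delta)$ change of measure, $h$ is a normalized sum of $k\ge\delta^{-2}$ independent, identically distributed centered variables with variance $1+O(\delta)$ and bounded fourth moment. By the Berry–Esseen theorem, $|h(i)|>0.16$ with probability at least $0.87-O(\delta)$.

The guess is correct whenever this holds, the algorithm succeeds, and $\Phi(i)$ is within $0.01$ of $(g(i)+sh(i))/\sqrt2$. This has probability at least $2/3-0.13-O(\delta)>0.53$. A constant number of repetitions recovers $s$, so Theorems 3 and 4(a) apply. ∎
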